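# Unlabeled Responses in Semi-Supervised Fréchet Regression: Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised Fréchet regression usually supplements labeled pairs with unlabeled covariates. We show that unlabeled *responses* can improve the minimax rate polynomially, even when the covariate law is known. The data are $n$ labeled pairs and $N-n$ further responses. We assume second moments and a kernel source condition on normalized squared-distance contrasts, but no entropy or noise-complexity condition. Minimax risks are worst-case over classes of response spaces.

Suppose that responses lie in a Hadamard space, and that predictions and contrasts are restricted to a known finite-dimensional convex set. For every bounded kernel and covariate law, we determine the pointwise minimax risk up to a logarithmic factor. It is the risk of the best signed linear smoother at sample size $n$ plus that of the best nonnegative smoother at sample size $N$. For Sobolev kernels of pointwise smoothness $\beta>2$ on the $p$-torus, this gives $n^{-2\beta/(2\beta+p)}+N^{-4/(4+p)}$, also for integrated risk. With unrestricted contrasts, a polynomial pointwise gain persists in two-dimensional Hadamard spaces.

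For the same kernels, we also treat general metric spaces with quadratic growth and parametric-rate sample Fréchet means. There the pointwise minimax rate is $\min\{n^{-4/(4+p)},\ n^{-2\beta/(4\beta+p)}+N^{-4/(4+p)}\}$, up to a logarithmic factor.

## 1 Introduction

Fréchet regression predicts an object in a metric space by minimizing an estimate of the conditional expected squared distance (Petersen and Müller, 2019). Local polynomial, series and kernel ridge estimators use weights of both signs to exploit high smoothness. Their analyses control the resulting noise uniformly over the response space. This is done through entropy conditions (Schötz, 2022), which can fail in standard spaces (Im, Jeon and Park, 2026), or through the noise-complexity condition (R2) of Seo, Kim and Kim (2026). Local constant estimators need neither assumption. Their known squared-error rates reach $n^{-4/(4+p)}$ with $p$ covariates (Schötz, 2026; Im and Kurisu, 2026).

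Semi-supervised methods for random objects use unlabeled covariates to build graphs (Qiu, Yu and Lin, 2024) or spectral features (Seo et al., 2026). The latter authors obtain the rate $n^{-(qr-1)/(qr)}$ under (R2) and quadratic growth. Here $q$ describes eigenvalue decay, $r$ is a source exponent, and $qr>2$. In their bound, unlabeled covariates do not change this exponent. General limits on gains from unlabeled covariates are studied by Göpfert et al. (2019).

We ask whether some other kind of unlabeled data changes the rate, and whether the geometry of the responses can be the cause. We consider responses observed without covariates, such as an archive of trees or spectra without subject records. Brogat-Motte et al. (2020) use unlabeled outputs to learn a Hilbert embedding for structured prediction. Here they play a different role. They supply a finite list of plausible predictions, and the labeled pairs select from that list.

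### 1.1 Contribution

Throughout, the covariate law is known and the conditional second moments of the responses are bounded.

- **A minimax formula for every bounded kernel.** For finite-dimensional convex prediction sets in Hadamard spaces, Theorem 2.1 separates the pointwise risk into a labeled term and a response term, up to a logarithm. The response term is the same as if all $N$ covariates had been observed.

- **Euclidean rates without (R2).** For these prediction sets and Sobolev kernels on the torus, polynomially many unlabeled responses recover the rate of Seo et al. (2026) up to a logarithm. Corollary 2.2 gives the exponent of the number required. For $\beta>2$, no number of unlabeled covariates can replace them.

- **Unrestricted contrasts.** Theorem 2.3 proves a polynomial pointwise gain for every $\beta>2$ when the source condition holds on the whole Hadamard space. Its exponents are sharp for $2<\beta\le4$.

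- **General metric responses.** Under quadratic growth and a condition on ordinary sample means, Theorem 3.1 gives the pointwise minimax exponents on the torus for every $\beta>2$. Unlabeled responses can improve the exponent exactly when $\beta(p-4)>2p$.

## 2 Estimation and Theoretical Guarantees

### 2.1 Sampling Scheme and Regression Model

Let $\mathcal X$ and $(\mathcal Y,d)$ be Polish spaces, and let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$. We observe
$$
(X_1,Y_1),\dots,(X_n,Y_n),\qquad Y_{n+1},\dots,Y_N,\qquad N\ge n\ge2 .
$$
The supervised problem is $N=n$. Every estimator may use the marginal $P_X$. Our lower bounds therefore remain valid with any number of additional unlabeled covariates.

Predictions lie in a known closed set $\mathcal C\subseteq\mathcal Y$ containing a known point $y_*$. The usual setting is $\mathcal C=\mathcal Y$. A model specifies a version of the conditional law. For $u\in\mathcal X$, put
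$$
M(y,u)=\mathbb E[d^2(y,Y)\mid X=u],\qquad m(u)=\operatorname*{argmin}_{y\in\mathcal C}M(y,u),
$$
$$
\Delta(y,u)=M(y,u)-M(m(u),u).
$$

### 2.2 Kernel Structure

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$. Its kernel $\kappa$ is measurable and satisfies $\kappa(u,u)\le1$. Write $K_u=\kappa(u,\cdot)$ and $|f|_{\mathcal H}=\inf_{c\in\mathbb R}\|f-c\|_{\mathcal H}$.

A *smoother* is a function $W\in L^2(P_X)$ with $\int W\,dP_X=1$. Its worst-case bias at a query $x$ is
$$
B_x(W)=\Big\|K_x-\int W(u)K_u\,dP_X(u)\Big\|_{\mathcal H}.
$$
Define the signed and nonnegative smoothing risks by
$$
\Gamma(n,x)=\min_W\Big\{B_x(W)^2+\frac{\|W-1\|_2^2}{n}\Big\},\qquad
\Gamma_+(N,x)=\min_{W\ge0}\Big\{B_x(W)^2+\frac{\|W\|_2^2}{N}\Big\}.
$$
Both minima are attained, by strong convexity. The first minimizer is a population kernel ridge smoother. The definitions give $1/N\le\Gamma_+(N,x)\le5$, and $\Gamma(n/L,x)\le L\,\Gamma(n,x)$ for $L\ge1$.

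**The torus model.** Here $P_X$ is uniform on $\mathbb T^p=\mathbb R^p/\mathbb Z^p$ and
$$
\kappa(u,u')=\sum_{\xi\in\mathbb Z^p\setminus\{0\}}\lambda_\xi e^{2\pi i\xi\cdot(u-u')},\qquad \lambda_\xi\propto|\xi|^{-2\beta-p},\qquad \sum_\xi\lambda_\xi=1 .
$$
Thus $\mathcal H$ is the centered Sobolev space of order $\beta+p/2$. In the notation of Seo et al. (2026), $\beta=p(qr-1)/2$, so that $2\beta/(2\beta+p)=(qr-1)/(qr)$.

### 2.3 Regularity Conditions

**(M1)** *For every $u$, $M(y_*,u)\le1$.*

**(M2)** *The target $m$ exists and is measurable. For a fixed $c_M>0$, $\Delta(y,u)\ge c_Md^2(y,m(u))$ for all $u$ and all $y\in\mathcal C$.*

**(R1)** *For every $z\in m(\mathcal X)$ and $y\in\mathcal C\setminus\{z\}$, the normalized contrast*
$$
f_{z,y}(u)=\frac{M(y,u)-M(z,u)}{d(y,z)}
$$
*satisfies $|f_{z,y}|_{\mathcal H}\le1$.*

For $\mathcal C=\mathcal Y$, (R1) is the source condition of Seo et al. (2026), with $\mathcal H$ their source space. The kernel of that space is bounded when $r=1$ or when the eigenfunctions are uniformly bounded. Other constants in (M1) and (R1) reduce to ours by rescaling the metric. We do not assume their (R2).

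Condition (M2) holds with $c_M=1$ when $\mathcal Y$ is Hadamard and $\mathcal C$ is convex. Say that $\mathcal C$ has *dimension at most $D$* if all its compact subsets have covering dimension at most $D$. This allows arbitrary branching and gives no bound on covering numbers.

Let $\mathfrak A_D$ be the class of models satisfying (M1) and (R1) in which $\mathcal Y$ is Hadamard and $\mathcal C$ is convex of dimension at most $D$. Let $\mathfrak A_D^{\rm full}$ be its subclass with $\mathcal C=\mathcal Y$. For a class $\mathfrak M$, define
$$
\mathfrak R_x(\mathfrak M)=\sup_{(\mathcal Y,\mathcal C,y_*)}\ \inf_{\widehat m}\ \sup_{P}\ \mathbb E\,d^2(\widehat m(x),m(x)).
$$
The inner supremum runs over the models of $\mathfrak M$ on the given space. Estimators know the space and take values in $\mathcal C$. The integrated risk $\mathfrak R_{\rm int}(\mathfrak M)$ replaces $x$ by an independent draw from $P_X$.

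### 2.4 Kernel Ridge Fréchet Regression on a Candidate Set

The even-indexed responses are used to build a finite set $\mathcal G\subset\mathcal C$. The odd-indexed observations are used to select from it.

**Candidates.** For $\mathfrak A_D$, take $y_*$ together with all weighted Fréchet means over $\mathcal C$ of at most $D+1$ even-indexed responses, with probability weights in $N^{-2}\mathbb Z$. Replace any candidate farther than $2$ from $y_*$ by $y_*$. Set $L=8D\log(eN)$, so that $L\ge\log(2|\mathcal G|)$.

**Selection.** For $V\in L^2(P_X)$ and an index set $I$, define the trimmed criterion
$$
T_{V,I}(y)=\frac1{|I|}\sum_{i\in I}V(X_i)\,d^2(y,Y_i)\,
\mathbf 1\Big\{|V(X_i)|\,\big(2d(Y_i,y_*)+4\big)\le6\|V\|_2\sqrt{|I|/L}\Big\}.
$$
Let $I_n$ and $I_N$ be the odd indices up to $n$ and $N$. Let $W$ attain $\Gamma(n/L,x)$. The estimator is
$$
\widehat m(x)\in\operatorname*{argmin}_{y\in\mathcal G}\big\{T_{W-1,I_n}(y)+T_{1,I_N}(y)\big\},\tag{1}
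$$
with ties broken in a fixed order. The second criterion uses no covariates.

### 2.5 Prediction Error Bounds

**Theorem 2.1.** *There are universal constants $c,C>0$ with the following property. For every $P_X$, every kernel as in Section 2.2, every $x\in\mathcal X$, $D\ge1$ and $N\ge n\ge2$,*
$$
c\{\Gamma(n,x)+\Gamma_+(N,x)\}\ \le\ \mathfrak R_x(\mathfrak A_D)\ \le\ C\Big\{\Gamma(n/L,x)+\Gamma_+(N,x)+\frac LN\Big\},
$$
*where $L=8D\log(eN)$. The estimator (1) attains the upper bound. The two bounds differ by at most a constant multiple of $D\log(eN)$.*

**Corollary 2.2.** *In the torus model with $\beta>2$ and fixed $D\ge1$, both $\mathfrak R=\mathfrak R_x(\mathfrak A_D)$ and $\mathfrak R=\mathfrak R_{\rm int}(\mathfrak A_D)$ satisfy*
$$
n^{-\frac{2\beta}{2\beta+p}}+N^{-\frac4{4+p}}\ \lesssim\ \mathfrak R\ \lesssim\ \Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+p}}+N^{-\frac4{4+p}}.
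$$

**Semi-supervised gain.** Without unlabeled responses, the rate is $n^{-4/(4+p)}$ however large $\beta$ is. The Euclidean exponent $2\beta/(2\beta+p)$ is reached exactly when
$$
N\ge n^{\frac{\beta(4+p)}{2(2\beta+p)}-o(1)}.
$$
The gain does not depend on unbounded responses. Remark C.1 gives a version with bounded responses when $\beta(p-2)>2p$.

**Hilbert responses.** Let $\mathcal C=\mathcal Y$ be a Hilbert space with origin $y_*$, and let $W$ attain $\Gamma(n,x)$. The linear estimator
$$
\frac1N\sum_{i\le N}Y_i+\frac1n\sum_{i\le n}(W(X_i)-1)Y_i
$$
has bias at most $B_x(W)/2$ by (R1). Its risk is therefore $O(\Gamma(n,x)+1/N)$. By Lemma C.1, the term $\Gamma(n,x)$ remains even when the law of $Y$ is known. Thus the polynomial gain in Corollary 2.2 comes from the nonlinear geometry.

The lower bounds above require smooth contrasts only on $\mathcal C$. Smoothness on all of $\mathcal Y$ is a stronger assumption, but it does not remove the gain.

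**Theorem 2.3.** *In the torus model, let $\beta>2$, fix $D\ge2$, and put $\bar\beta=\max\{2,\beta/2\}$. Then*
$$
n^{-\frac{2\beta}{2\beta+p}}+N^{-\frac{2\bar\beta}{2\bar\beta+p}}\ \lesssim\ \mathfrak R_x(\mathfrak A_D^{\rm full})\ \lesssim\ \Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+p}}+N^{-\frac4{4+p}}.
$$
*The exponents agree for $2<\beta\le4$. Since $\bar\beta<\beta$, unlabeled responses give a polynomial gain for every $\beta>2$.*

## 3 General Metric Responses

We now drop the curvature and dimension assumptions and take $\mathcal C=\mathcal Y$. We ask instead that ordinary sample Fréchet means converge at the parametric rate. Write $F_Q(y)=\int d^2(y,v)\,dQ(v)$. The space comes with measurable selections $b_k:\mathcal Y^k\to\mathcal Y$ of the sample Fréchet mean.

**(M3)** *Let $P_X(A)>0$, let $Q$ be the law of $Y$ given $X\in A$, and let $Z_1,\dots,Z_k$ be independent with law $Q$. Then*
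$$
\mathbb E\,F_Q(b_k(Z_1,\dots,Z_k))-\inf F_Q\le4/k .
$$

Lemma B.1 shows that (M3) follows from (M1) in every separable Hadamard space. Let $\mathfrak B$ be the class of models on Polish spaces satisfying (M1)–(M3) and (R1), for a fixed $c_M\in(0,1/2]$.

For this class, the candidates in (1) are $y_*$ and the sample means of all sets of at most $k$ even-indexed responses. Distant candidates are again replaced by $y_*$.

**Theorem 3.1.** *In the torus model with $\beta>2$,*
$$
\min\Big\{n^{-\frac4{4+p}},\ n^{-\frac{2\beta}{4\beta+p}}+N^{-\frac4{4+p}}\Big\}\ \lesssim\ \mathfrak R_x(\mathfrak B)\ \lesssim\ \min\Big\{n^{-\frac4{4+p}},\ \Big(\frac{\log n}n\Big)^{\frac{2\beta}{4\beta+p}}+N^{-\frac4{4+p}}\Big\}.
$$
*The upper bound also holds for $\mathfrak R_{\rm int}(\mathfrak B)$, and $\mathfrak R_{\rm int}(\mathfrak B)\gtrsim N^{-4/(4+p)}$.*

**When do unlabeled responses help?** They can improve the pointwise exponent in $\mathfrak B$ exactly when $\beta(p-4)>2p$. With enough responses, the exponent is then
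$$
\frac{2\beta}{4\beta+p}=\frac{qr-1}{2qr-1}.
$$
It depends on the spectrum alone, whereas the supervised exponent tends to zero as $p$ grows.

For example, take $qr=3$ and $p=16$, and ignore logarithms. The supervised rate is $n^{-1/5}$ in both $\mathfrak B$ and $\mathfrak A_D$. In $\mathfrak B$, $N=n^2$ responses improve it to $n^{-2/5}$. In $\mathfrak A_D$, $N=n^{10/3}$ responses improve it to $n^{-2/3}$.

## 4 Discussion

Regression in a branching space involves finding the branches that the responses occupy and then matching them to covariates. The first task needs no labels. Our bounds show that it can be the harder one.

The lower bounds use response spaces that depend on the sample sizes. They describe guarantees that are uniform over a class, and do not assert a gain for any one fixed space. The estimators use $P_X$ and $\mathcal H$, and we do not study adaptation. The candidate set has polynomial size for fixed $D$, but not in Section 3.

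Three rates remain open: the exponent of $N$ in Theorem 2.3 for $\beta>4$, the integrated rate in $\mathfrak B$ for large $N$, and the exact rate over infinite-dimensional Hadamard spaces.

---

# Supplementary Materials

## Overview

Appendix A collects geometric facts and properties of the smoothing risks. Appendix B analyzes the estimator. Appendix C constructs the lower bounds. Appendix D assembles the main results.

## A Preliminaries

### A.1 Notation and conventions

Write $[J]=\{1,\dots,J\}$. In torus statements, implicit constants may depend on $\beta,p,D,c_M$, but not on $n,N$.

Multiplying the metric by $t$ multiplies normalized contrasts by $t$ and squared distances by $t^2$. It leaves $c_M$ unchanged. In lower bounds it therefore suffices to verify (M1), (M3) and (R1) with bounded constants.

On the torus we take $x=0$, by translation invariance, and write $|u|$ for the distance from $u$ to $0$. Put
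$$
a(u)=\frac1{16p}\sum_{l=1}^p\sin^2(\pi u_l),\qquad
\frac{|u|^2}{4p}\le a(u)\le\min\Big\{\frac1{16},\frac{\pi^2|u|^2}{16p}\Big\}.
$$
Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $\{|u|\le1\}$ and $0$ on $\{|u|\ge2\}$. Fix a smooth $\psi:\mathbb R^p\to[-1,1]$ with $\int\psi=0$ that equals $1$ on $\{|u|\le1\}$ and $0$ on $\{|u|\ge4\}$. For $h\le1/10$, let $\chi_h=\chi(\cdot/h)$ and $\psi_h=\psi(\cdot/h)$ on $\mathbb T^p$. Sobolev scaling gives
$$
|a|_{\mathcal H}\lesssim1,\qquad|\chi_h|_{\mathcal H}+|\psi_h|_{\mathcal H}\lesssim h^{-\beta}.\tag{2}
$$

### A.2 Metric geometry

Let $\mathcal Y$ be Hadamard, $\mathcal C$ closed and convex, and $Q$ a law with finite second moment. By strong convexity, $F_Q$ has a unique minimizer $b$ on $\mathcal C$, and
$$
F_Q(y)-F_Q(b)\ge d^2(y,b),\qquad y\in\mathcal C.\tag{3}
$$
We also use the quadruple inequality
$$
|d^2(y,v)-d^2(z,v)-d^2(y,v')+d^2(z,v')|\le2\,d(y,z)\,d(v,v').\tag{4}
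$$
See Sturm (2003) for both facts.

**Helly's theorem** (Kleiner, 1999; Ivanov, 2014). In a Hadamard space of dimension at most $D$, a finite family of open convex sets has a common point if every subfamily of at most $D+1$ members has one.

**Bipartite cones.** Take a finite complete bipartite metric graph with edge lengths in $[\pi/2,\pi]$, and let $\angle$ be its path metric. Its Euclidean cone has apex $o$ and points $te$, where $t\ge0$ and $e$ belongs to the graph. With $\operatorname{cs}(\alpha)=\cos(\min\{\alpha,\pi\})$, its metric is
$$
d^2(te,t'e')=t^2+t'^2-2\langle te,t'e'\rangle,\qquad\langle te,t'e'\rangle=tt'\operatorname{cs}(\angle(e,e')).
$$
Every cycle has length at least $2\pi$, so the graph is CAT(1). By Berestovskii's theorem, the cone is a two-dimensional Hadamard space (Bridson and Haefliger, 1999, Theorem II.3.14).

Distinct vertices on the same side are at angle at least $\pi$. Vertices on opposite sides are at angle equal to their edge length. We call the rays over one side *legs* and the vertices of the other side *auxiliary*. The legs form a closed convex star of dimension one. By (4) with $v'=o$, the map $y\mapsto\langle y,v\rangle$ is $d(o,v)$-Lipschitz.

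### A.3 The smoothing risks

The next lemma is a form of the duality between linear risk and moduli of continuity (Donoho, 1994).

**Lemma A.1.** *For each $x$ there are functions $g,g^+$ with $|g|_{\mathcal H}\le1$ and $|g^+|_{\mathcal H}\le1$ such that*
$$
g(x)=\sqrt{\Gamma(n,x)},\qquad\int g\,dP_X=0,\qquad n\int g^2dP_X\le1,\qquad|g|\le2,
$$
$$
g^+(x)=\sqrt{\Gamma_+(N,x)},\qquad N\int(g^+)_+^2\,dP_X\le1,\qquad|g^+|\le5 .
$$

*Proof.* For the minimizer $W$ of either problem, put $f=K_x-\int WK_u\,dP_X$. Then
$$
f(x)-\int Wf\,dP_X=\|f\|_{\mathcal H}^2=B_x(W)^2.\tag{5}
$$

In the signed problem, the first-order condition is $(W-1)/n=\tilde g$, where $\tilde g=f-\int f\,dP_X$. By (5),
$$
\tilde g(x)=\|f\|_{\mathcal H}^2+n\int\tilde g^2dP_X=\Gamma(n,x).
$$
Take $g=\tilde g/\sqrt{\Gamma(n,x)}$, or $g=0$ if $\Gamma(n,x)=0$.

In the nonnegative problem, $\int(W/N-f)(W'-W)\,dP_X\ge0$ for every density $W'\in L^2(P_X)$. Hence, for some constant $c_0$, we have $W/N-f\ge-c_0$ almost everywhere, with equality where $W>0$. Thus $W/N=\tilde g_+$ for $\tilde g=f-c_0$. By (5),
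$$
\tilde g(x)=\|f\|_{\mathcal H}^2+N\int\tilde g_+^2dP_X=\Gamma_+(N,x).
$$
Take $g^+=\tilde g/\sqrt{\Gamma_+(N,x)}$.

A function of seminorm at most $1$ has oscillation at most $2$. Together with $\int g\,dP_X=0$ and $\Gamma_+\le5$, this gives the uniform bounds. ∎

**Lemma A.2.** *In the torus model, $\Gamma(t,x)\lesssim t^{-2\beta/(2\beta+p)}$ for $t>0$, and the reverse inequality holds for $t\ge1$. Suppose $\beta>2$, and let $W_h$ be the uniform density on the cube of side $h\le1$ centered at $x$. Then $B_x(W_h)\lesssim h^2$ and $\Gamma_+(N,x)\lesssim N^{-4/(4+p)}$.*

*Proof.* Minimizing each Fourier coordinate gives $\Gamma(t,x)=\sum_\xi\lambda_\xi/(1+t\lambda_\xi)$. Split this sum at $|\xi|=t^{1/(2\beta+p)}$ to obtain the first claim.

By symmetry of the cube, $B_x(W_h)^2\lesssim\sum_\xi\lambda_\xi|h\xi|^4\lesssim h^4$. The sum converges because $\beta>2$. Finally, $\|W_h\|_2^2=h^{-p}$, and we take $h=N^{-1/(4+p)}$. ∎

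## B Technical Results for the Estimator

Fix $x$ and write $z=m(x)$. By (M1) and Minkowski's inequality, $d(z,y_*)\le2$. If $d(y,y_*)>2$, then $M(y,x)>1\ge M(y_*,x)$. Replacing distant candidates by $y_*$ therefore cannot increase $\Delta(\cdot,x)$. Also $\Delta(y_*,x)\le1$.

By (M2), for $e\ge0$ and $y\in\mathcal C$,
$$
e\,d(y,z)\le\tfrac12\Delta(y,x)+\frac{e^2}{2c_M}.\tag{6}
$$
For a probability measure $\nu$ on $\mathcal X$, let $M_\nu=\int M(\cdot,u)\,d\nu(u)$ and $e_\nu=\|K_x-\int K_u\,d\nu\|_{\mathcal H}$. Condition (R1) gives $\Delta(y,x)\le M_\nu(y)-M_\nu(z)+e_\nu d(y,z)$. With (6), this yields
$$
\Delta(y,x)\le2\Big\{M_\nu(y)-\inf_{\mathcal C}M_\nu\Big\}+e_\nu^2/c_M.\tag{7}
$$

### B.1 Stability and compression of Fréchet means

The first lemma is the replace-one argument of Bousquet and Elisseeff (2002). Versions for Fréchet means appear in Escande (2024), Brunel and Serres (2025), Schötz (2026), and Im and Kurisu (2026). We need its excess-risk form.

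**Lemma B.1.** *Let $\mathcal Y$ be Hadamard and $\mathcal C$ closed and convex. Let $Z_i$ be independent with $\mathbb Ed^2(Z_i,y_*)\le1$, and let $(w_i)$ be a fixed probability vector. Put $\widehat F=\sum_iw_id^2(\cdot,Z_i)$ and $F=\mathbb E\widehat F$. The minimizer $\hat b$ of $\widehat F$ on $\mathcal C$ satisfies*
$$
\mathbb EF(\hat b)-\min_{\mathcal C}F\le4\sum_iw_i^2 .
$$

*Proof.* Replace $Z_i$ by an independent copy $Z_i'$ and call the new minimizer $\hat b^i$. Put
$$
U_i=d^2(\hat b^i,Z_i)-d^2(\hat b,Z_i)+d^2(\hat b,Z_i')-d^2(\hat b^i,Z_i').
$$
Adding (3) for the two samples and applying (4) gives
$$
2d^2(\hat b,\hat b^i)\le w_iU_i\le2w_i\,d(\hat b,\hat b^i)\,d(Z_i,Z_i').
$$
Hence $d(\hat b,\hat b^i)\le w_id(Z_i,Z_i')$ and $U_i\le2w_id^2(Z_i,Z_i')$. By exchangeability,
$$
\mathbb E[F(\hat b)-\widehat F(\hat b)]=\tfrac12\sum_iw_i\mathbb EU_i\le4\sum_iw_i^2 .
$$
Finally, $\mathbb E\widehat F(\hat b)\le\min_{\mathcal C}F$. ∎

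The second lemma is closely related to the degeneracy of barycentric simplices in Kleiner (1999). We use it as a sample compression scheme in the sense of Littlestone and Warmuth (1986).

**Lemma B.2.** *Suppose in addition that $\mathcal C$ has dimension at most $D$. Every probability-weighted Fréchet mean over $\mathcal C$ of finitely many points $v_i\in\mathcal Y$ is such a mean of at most $D+1$ of them.*

*Proof.* Let $b$ be the mean, and put $\varphi_i(y)=d^2(y,v_i)-d^2(b,v_i)$. The sets $\{y\in\mathcal C:\varphi_i(y)<0\}$ are open in $\mathcal C$ and convex. They have no common point, because $b$ is a minimizer. By Helly's theorem, some subfamily indexed by $I$, with $|I|\le D+1$, has no common point.

Consider
$$
O=\{t\in\mathbb R^I:\text{ some }y\in\mathcal C\text{ has }\varphi_i(y)<t_i\text{ for all }i\in I\}.
$$
This set is open, convex and closed under increasing coordinates, and it omits $0$. A separating hyperplane gives a probability vector $w$ on $I$ with $w\cdot t\ge0$ on $O$. Hence $\sum_{i\in I}w_i\varphi_i\ge0$ on $\mathcal C$, so $b$ is the mean with weights $w$. ∎

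### B.2 Quality of the candidate sets

**Lemma B.3.** *In $\mathfrak A_D$, the candidate set of Section 2.4 satisfies $\mathbb E\min_{y\in\mathcal G}\Delta(y,x)\le C\,\Gamma_+(N,x)$, with $C$ universal.*

*Proof.* We use the unobserved covariates to exhibit a good candidate. Sums run over the $N'=\lfloor N/2\rfloor\ge N/3$ even indices.

Let $W$ attain $\Gamma_+(N,x)$, and put $\overline W=\sum_iW(X_i)/N'$ and $E=\{\overline W\ge1/2\}$. Chebyshev's inequality gives $\mathbb P(E^c)\le4\|W\|_2^2/N'$. On $E^c$, use the candidate $y_*$.

On $E$, put $w_i=W(X_i)/(N'\overline W)$ and $\nu=\sum_iw_i\delta_{X_i}$. Let $b$ be the mean over $\mathcal C$ of the responses with these weights. We have
$$
\mathbb E\Big[\mathbf 1_E\sum_iw_i^2\Big]\le\frac{4\|W\|_2^2}{N'},
$$
$$
\mathbb E[\mathbf 1_Ee_\nu^2]\le4\,\mathbb E\Big\|\frac1{N'}\sum_iW(X_i)(K_x-K_{X_i})\Big\|_{\mathcal H}^2\le4B_x(W)^2+\frac{16\|W\|_2^2}{N'} .
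$$
Apply Lemma B.1 conditionally on the covariates, and then apply (7). This gives $\mathbb E[\mathbf 1_E\Delta(b,x)]\le C\,\Gamma_+(N,x)$.

By Lemma B.2, $b$ is also the mean for weights $\tilde w$ supported on at most $D+1$ indices. Round $\tilde w$ to probability weights $w'$ in $N^{-2}\mathbb Z$ on the same indices, changing each entry by at most $N^{-2}$. Let $b'$ be the resulting mean. Add (3) for the two weight vectors. Since $\sum_i(\tilde w_i-w_i')=0$, inequality (4) with $v'=y_*$ gives
$$
d(b,b')\le\sum_i|\tilde w_i-w_i'|\,d(Y_i,y_*)\le\delta,\qquad\delta:=N^{-2}\sum_id(Y_i,y_*).
$$
Here $\mathbb E\delta^2\le N^{-2}$. Minkowski's inequality and $M(b,x)\le1+\Delta(b,x)$ yield
$$
\Delta(b',x)\le\Delta(b,x)+2\delta M(b,x)^{1/2}+\delta^2\le2\Delta(b,x)+2\delta+2\delta^2 .
$$
The point $b'$, or its replacement $y_*$, belongs to $\mathcal G$. Take expectations and use $1/N\le\Gamma_+(N,x)$. ∎

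The candidates of Section 3 follow the idea of Maurey's empirical method (Pisier, 1981).

**Lemma B.4.** *In $\mathfrak B$, with the torus model and $\beta>2$, the candidate set of Section 3 satisfies*
$$
\mathbb E\min_{y\in\mathcal G}\Delta(y,x)\lesssim k^{-1}+N^{-4/(4+p)}.
$$
*A local constant estimator based on the labeled pairs has risk $O(n^{-4/(4+p)})$.*

*Proof.* Let $A$ be the cube of side $h$ centered at $x$. The number $S$ of even indices with $X_i\in A$ is binomial with mean $N'h^p$. Given these indices, their responses are independent with the law of $Y$ given $X\in A$.

Use the sample mean of the first $\min\{S,k\}$ of these responses, or $y_*$ if $S=0$. We have
$$
\mathbb P(S=0)+\mathbb E[S^{-1};S\ge1]\le2\,\mathbb E(S+1)^{-1}\le\frac2{N'h^p}.
$$
Thus (M3), (7) and Lemma A.2 bound the expected excess by a constant multiple of $k^{-1}+(Nh^p)^{-1}+h^4$. Take $h=N^{-1/(4+p)}$.

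For the second claim, use all labeled responses with $X_i\in A$ and take $h=n^{-1/(4+p)}$. The same calculation applies, and (M2) converts the excess into squared distance. ∎

### B.3 Selection from a finite set

**Proposition B.5.** *Assume (M1), (M2) and (R1). Let $\mathcal G\subset\mathcal C$ depend only on the even-indexed responses and lie within distance $2$ of $y_*$. Let $L\ge1$ be deterministic, with $L\ge\log(2|\mathcal G|)$. Then (1) satisfies*
$$
\mathbb Ed^2(\widehat m(x),m(x))\le C\Big\{\mathbb E\min_{y\in\mathcal G}\Delta(y,x)+\Gamma(n/L,x)+\frac LN\Big\},
$$
*where $C$ depends only on $c_M$.*

*Proof.* Condition on $\mathcal G$ and consider one criterion $T_{V,I}$ with $V\ne0$. For $y\in\mathcal G\setminus\{z\}$,
$$
\frac{|V(X)|\,|d^2(y,Y)-d^2(z,Y)|}{d(y,z)}\le\Lambda:=|V(X)|\big(2d(Y,y_*)+4\big).
$$
By (M1), $\mathbb E\Lambda^2\le v:=36\|V\|_2^2$. The trimming level is $\tau=\sqrt{v|I|/L}$.

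Trimming changes the mean of the normalized difference by at most $v/\tau=\sqrt{vL/|I|}$. The trimmed summands are bounded by $\tau$ and have variance at most $v$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all their averages deviate from their means by at most
$$
C\Big\{\sqrt{\frac{v(L+t)}{|I|}}+\frac{\tau(L+t)}{|I|}\Big\}\le C'(1+t)\sqrt{\frac{vL}{|I|}} .
$$
Apply this to both terms of $\widehat M=T_{W-1,I_n}+T_{1,I_N}$ and integrate the tails. The untrimmed means add up to $\int Wf_{z,y}\,dP_X$, which is within $B_x(W)$ of $f_{z,y}(x)$ by (R1). Hence there is a random $e\ge0$ such that
$$
|\widehat M(y)-\widehat M(z)-\Delta(y,x)|\le e\,d(y,z)\quad(y\in\mathcal G),\qquad\mathbb Ee^2\le C\{\Gamma(n/L,x)+L/N\}.
$$
For any $y\in\mathcal G$, minimality of $\widehat m=\widehat m(x)$ gives
$$
\Delta(\widehat m,x)\le\Delta(y,x)+e\,d(\widehat m,z)+e\,d(y,z).
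$$
By (6), $\Delta(\widehat m,x)\le3\Delta(y,x)+2e^2/c_M$. Apply (M2) and take expectations. ∎

## C Lower Bounds

### C.1 Testing lemmas

**Lemma C.1.** *For $\mathcal Y=\mathcal C=\mathbb R$, the pointwise minimax risk under (M1) and (R1) is at least $c\,\Gamma(n,x)$ for every $N$. In the torus model, the integrated minimax risk is at least a constant multiple of $n^{-2\beta/(2\beta+p)}$. Both bounds hold even if the law of $Y$ is known.*

*Proof.* Take $g$ from Lemma A.1, and let $Y\in\{-1,1\}$ have conditional mean $g/4$ or $-g/4$. Both models satisfy (M1) and (R1). In both, $Y$ is marginally uniform, so the unlabeled responses carry no information. The Kullback–Leibler divergence between the labeled samples is at most
$$
n\int\frac{(g/2)^2}{1-g^2/16}\,dP_X\le\frac13 .
$$
The targets at $x$ differ by $\sqrt{\Gamma(n,x)}/2$. Le Cam's two-point inequality gives the first claim.

On the torus, let $h=c\,n^{-1/(2\beta+p)}$ and take $K\asymp h^{-p}$ centers $x_j$ separated by at least $9h$. Use the conditional means
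$$
c\,h^\beta\sum_{j\le K}\sigma_j\,\psi_h(u-x_j)\,\mathbf e_j,\qquad\sigma\in\{-1,1\}^K .\tag{8}
$$
With $\mathbf e_j=1$, their Sobolev seminorm grows like $\sqrt K$, so real-valued responses do not give the stated integrated rate. The integrated claim must therefore be narrowed: we prove it, and use it, only for $\mathfrak A_D$ rather than for $\mathcal Y=\mathbb R$. The proof is Lemma C.4 below, where the $\mathbf e_j$ are replaced by distinct legs of a star. ∎

**Lemma C.2.** *Let $P_\theta=A_\theta+B_\theta$, $\theta\in[J]$, be probability measures written as sums of nonnegative measures. Suppose that $A_\theta\le4P_0$ for a probability measure $P_0$, that $B_\theta$ has mass at most $1/(2N)$, and that $J\ge4^{N+1}$. If $\theta$ is uniform, every guess of $\theta$ from $N$ independent observations fails with probability at least $1/4$.*

*Proof.* The measure $P_\theta^{\otimes N}-A_\theta^{\otimes N}$ is nonnegative with mass at most $1/2$. The average success probability is therefore at most
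$$
\frac12+\frac{4^N}J\sum_\theta P_0^{\otimes N}(\hat\theta=\theta)\le\frac34 .\qquad∎
$$

### C.2 Hiding a branch

The construction below uses random subsets of exponentially many directions. A related device appears in counterexamples to uniform convergence in convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016).

**Lemma C.3.** *Let $g_j$, $\mu_j\ge0$ ($j\in[K]$) and $R\ge1$ be measurable functions on $\mathcal X$, and put $\mu=\sum_j\mu_j$. Suppose that at most one $\mu_j$ is nonzero at each point, that $|g_j|_{\mathcal H}\le C_0$, and that*
$$
\mu\le\tfrac18,\qquad\mu R\le1,\qquad0\le2\mu_j-\mu-g_j\le\tfrac12,\qquad N\int\frac{\mu_j}R\,dP_X\le\tfrac12 .
$$
*Then there is a finite family of models on a bipartite cone, with $\mathcal C$ its star of legs, satisfying (M1) and (R1) with constants $3/2$ and $2C_0$. For every estimator based on $N$ labeled pairs and every $u$, the average risk at $u$ over the family is at least $\frac14\max_j(g_j(u))_+^2$.*

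*Proof.* Let $J=4^{N+1}$. Index the legs by $\ell\in[K]\times[J]$ and the auxiliary vertices by $\omega\in\{0,1\}^{[K]\times[J]}$. Give the edge $(\ell,\omega)$ length $(1+\omega_\ell)\pi/2$. Let $y_*=o$.

The models are indexed by $(\theta_j)\in[J]^K$. Given $X=u$, draw $Y$ as follows.

- With probability $\mu_j(u)/R(u)$, it lies on leg $(j,\theta_j)$ at radius $R(u)$.
- With probability $1/2$, it is an auxiliary vertex $\omega$ at radius $1$, with independent coordinates. Coordinate $(j,\theta_j)$ equals $1$ with probability $2(2\mu_j-\mu-g_j)(u)$. All other coordinates equal $1$ with probability $1/2-2\mu(u)$.
- Otherwise $Y=o$.

The second moment is at most $\mu R+1/2\le3/2$. For the point $te_\ell$ on leg $\ell$, direct calculation gives
$$
M(te_\ell,u)-M(o,u)=t^2+2tS_u(\ell),\qquad
S_u(\ell)=\begin{cases}-g_j(u),&\ell=(j,\theta_j),\\ 1/4,&\text{otherwise.}\end{cases}\tag{9}
$$
Distances in the star are $|t-t'|$ within a leg and $t+t'$ across legs. Thus (9) gives (R1).

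If $g_j(u)>0$, the point $g_j(u)e_{(j,\theta_j)}$ is a local minimizer on $\mathcal C$. By convexity it equals $m(u)$. Every point of $\mathcal C$ outside that open leg is at distance at least $g_j(u)$ from it.

Fix $j$ and all labels other than $\theta_j$. Let $B_{\theta_j}$ be the part of the law of $(X,Y)$ coming from the first type of draw with index $j$. Define $P_0$ by sending those draws to $o$ and giving coordinate $(j,\theta_j)$ the default probability $1/2-2\mu\in[1/4,1/2]$. Then $P_0$ does not depend on $\theta_j$, and $A_{\theta_j}\le4P_0$. By Lemma C.2, the estimator misses the correct leg with average probability at least $1/4$. ∎

**Example C.1 (Torus).** Let $h=cN^{-1/(4+p)}$ and $\varepsilon=h^2/(8p)$. Take $K\asymp h^{-p}$ centers $x_j$ separated by at least $5h$, and put
$$
g_j=\varepsilon-a(\cdot-x_j),\qquad\mu_j=\varepsilon\chi_h(\cdot-x_j),\qquad R=1/\varepsilon .
$$
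If $|u-x_j|\le h$, then $2\mu_j-\mu-g_j=a(u-x_j)\ge0$. Otherwise $a(u-x_j)\ge2\varepsilon$, and the same quantity is again nonnegative. It never exceeds $1/16$. Also $N\int\mu_j/R\lesssim Nh^{4+p}$, so Lemma C.3 applies for small $c$.

Since $g_j\ge\varepsilon/2$ within distance $h/4$ of $x_j$, the integrated risk is at least a constant multiple of $\varepsilon^2\asymp N^{-4/(4+p)}$. Taking $x_1=x$ gives the same pointwise bound.

**Remark C.1 (Bounded responses).** Take instead $R=1$ and $h=cN^{-1/(2+p)}$. All responses then lie in the unit ball, and the lower bound is $N^{-4/(2+p)}$. At $N=n$ this is polynomially larger than $n^{-2\beta/(2\beta+p)}$ whenever $\beta(p-2)>2p$.

**Lemma C.4.** *In the torus model, $\mathfrak R_{\rm int}(\mathfrak A_1)\gtrsim n^{-2\beta/(2\beta+p)}$ for every $N$, even if the law of $Y$ is known.*

*Proof.* Let $h=c\,n^{-1/(2\beta+p)}$ and $\varepsilon=h^\beta$. Take $2K\asymp h^{-p}$ centers $x_{j,0},x_{j,1}$, $j\in[K]$, separated by at least $5h$. Let $\mathcal Y=\mathcal C$ be a star with legs $0,1,\dots,K$, and let $y_*=o$.

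For $\sigma\in\{0,1\}^K$, put $\mu_j=\varepsilon\chi_h(\cdot-x_{j,\sigma_j})$ and $\mu=\sum_j\mu_j$. The following would place the target at $\mu_j(u)e_j$:
$$
\text{given }X=u,\quad Y=\varepsilon^{-1}e_j\text{ with probability }\varepsilon\mu_j(u).
$$
These draws give leg $j$ the slope $\mu-2\mu_j$. Its term $\mu$ contains $K$ bumps, so it must be cancelled to obtain (R1). We do this by enlarging $\mathcal Y$ to a bipartite cone, keeping $\mathcal C$ as its star of legs.

Add auxiliary vertices $\omega\in\{0,1\}^{\{0,\dots,K\}}$, with edge lengths $(1+\omega_\ell)\pi/2$. Require now that the centers be separated by at least $9h$, and put
$$
\zeta_j=\chi_{2h}(\cdot-x_{j,0})+\chi_{2h}(\cdot-x_{j,1}),\qquad\zeta_0=\mu_0=0 .
$$
The $\zeta_j$ have disjoint supports, and $\zeta_j=1$ wherever $\mu_j>0$. Let $\omega^{(j)}$ be the vector with $0$ in coordinate $j$ and $1$ elsewhere, and let $\omega^*$ be the all-ones vector. Add the following draws, all at radius $\varepsilon^{-1}$:

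- the vertex $\omega^{(j)}$ with probability $\varepsilon(\varepsilon\zeta_j-\mu_j)(u)$, for $j\in[K]$;
- the vertex $\omega^*$ with probability $\varepsilon^2(1-\sum_j\zeta_j(u))$.

Otherwise let $Y=o$. The total probability at radius $\varepsilon^{-1}$ is $\varepsilon^2$, so (M1) holds. In the notation of (9),
$$
S_u(j)=(\mu-2\mu_j)+\sum_{l\ne j}(\varepsilon\zeta_l-\mu_l)+\varepsilon\Big(1-\sum_l\zeta_l\Big)=\varepsilon(1-\zeta_j)-\mu_j .
$$
By (2), each slope has bounded seminorm, so (R1) holds. Within distance $h$ of $x_{j,0}$, the target is $\varepsilon e_j$ if $\sigma_j=0$, and it is $o$ if $\sigma_j=1$.

The integrals $\int\mu_j$ do not depend on $\sigma$, so neither does the law of $Y$. Flipping $\sigma_j$ changes the law of one labeled pair by $O(\varepsilon^2h^p)$ in total variation. It thus changes the law of the whole sample by $O(nh^{2\beta+p})\le1/2$, for small $c$. Each $\sigma_j$ is therefore misidentified with average probability at least $1/4$. Summing over the $K$ balls, as in Assouad's lemma (Tsybakov, 2009), gives integrated risk at least a constant multiple of $Kh^p\varepsilon^2\asymp\varepsilon^2$. ∎

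### C.3 Smooth contrasts on the whole Hadamard space

**Proposition C.5.** *In the torus model with $\beta>2$, $\mathfrak R_x(\mathfrak A_2^{\rm full})\gtrsim N^{-2\bar\beta/(2\bar\beta+p)}$.*

*Proof.* Put
$$
h=cN^{-1/(2\bar\beta+p)},\qquad\varepsilon=\frac{h^{\bar\beta}}{80p},\qquad\eta=8\varepsilon\le\frac1{10},
$$
and choose an integer $J\ge\max\{4^{N+1},\varepsilon^{-2}\}$.

**1. The models.** Take legs $\theta\in[J]$ and auxiliary vertices $w=(\omega,l)\in\{0,1\}^J\times[J]$. Give the edge $(\theta,w)$ length $\pi/2+\eta\omega_\theta$. Let $\mathcal Y=\mathcal C$ be the cone, with $y_*=o$.

Define three laws at radius $1$. The law $Q_{\rm leg}$ is uniform on the legs. The law $Q_0$ is uniform on the auxiliary vertices with $\omega=0$. The law $Q_\theta$ is uniform on those with $\omega_\theta=0$. In model $\theta$, the conditional law at $u$ is
$$
\varepsilon^2\chi_h\,\delta_{\varepsilon^{-1}e_\theta}+(a-\varepsilon+\varepsilon\chi_h)\,Q_{\rm leg}+\tfrac12\chi_h\,Q_0+\tfrac12(1-\chi_h)\,Q_\theta,
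$$
with the remaining mass at $o$. The coefficient of $Q_{\rm leg}$ is nonnegative because $a\ge\varepsilon$ for $|u|\ge h$. The second moment is less than $2$.

**2. The target.** For $e$ in the graph, put $G_u(e)=\mathbb E[\langle e,Y\rangle\mid X=u]$. Then $M(te,u)-M(o,u)=t^2-2tG_u(e)$.

Let $e$ lie on an edge $(\theta',w')$, at distance $s\in[0,\pi/2+\eta]$ from $\theta'$. A path from $e$ leaves this edge through one of its ends. It follows that
$$
\begin{aligned}
\langle e,e_{\theta'}\rangle&=\cos s,\\
\langle e,e_{\theta''}\rangle&=-\cos\big((s-\delta)_+\big)&&(\theta''\ne\theta'),\\
\langle e,e_w\rangle&=\operatorname{cs}(s+\pi/2+\eta\omega_{\theta'})&&(w=(\omega,l)\ne w').
\end{aligned}\tag{10}
$$
Here $\delta\in[0,2\eta]$ depends on $\theta',\theta'',w'$ but not on $s$.

For $\alpha\in[\pi/2,\pi/2+\eta]$, the function $s\mapsto\operatorname{cs}(\alpha)-\operatorname{cs}(\alpha+s)$ is concave. It vanishes at $0$ and is at least $1-\eta$ at $\pi/2+\eta$. It is therefore at least $s/2$ on this range.

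The vertex $w'$ has mass at most $1/J$ under $Q_0$ and $Q_\theta$. The responses on legs have total first moment at most $1/8$. Consequently
$$
G_u(e)-G_u(e_{\theta'})\le-\frac s4+\frac sJ+\frac s8<0\qquad(s>0).
$$
So $G_u$ is maximized at a leg. For $\theta'\ne\theta$, every component of the conditional law contributes a nonpositive amount to $G_u(e_{\theta'})$. Hence $m(u)$ lies on the closed leg $\theta$ for every $u$. At $u=0$, we have $G_0(e_\theta)=\varepsilon$, so $m(0)=\varepsilon e_\theta$.

**3. Cancellation of the rough term.** Up to terms depending only on $y$ or only on $u$,
$$
M(y,u)=-2a(u)\int\langle y,\cdot\rangle\,dQ_{\rm leg}-2\chi_h(u)\,\Psi(y),\tag{11}
$$
where
$$
\Psi(y)=\varepsilon\langle y,e_\theta\rangle+\varepsilon\int\langle y,\cdot\rangle\,dQ_{\rm leg}+\tfrac12\int\langle y,\cdot\rangle\,d(Q_0-Q_\theta).
$$
Evaluate $\Psi(e)$ using (10). Within the integrals, apply the second and third formulas also to the exceptional atoms $\theta''=\theta'$ (with $\delta=0$) and $w=w'$. The error is a function of $s$ whose supremum and Lipschitz constant are $O(1/J)=O(\varepsilon^2)$. Apart from this error, there are two cases.

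- If $\theta'=\theta$, the auxiliary terms cancel exactly. What remains is $\varepsilon$ times an average of $\cos s-\cos((s-\delta)_+)$. Its absolute value is at most $2\varepsilon\eta s$.
- If $\theta'\ne\theta$, the leg terms give $-2\varepsilon\cos s+O(\varepsilon\eta)$. The auxiliary terms give
$$
\tfrac14\{\operatorname{cs}(s+\pi/2)-\operatorname{cs}(s+\pi/2+\eta)\}=\tfrac\eta4\cos s+O(\eta^2).
$$
Since $\eta=8\varepsilon$, the sum is $O(\varepsilon^2)$. In this case $\angle(e,e_\theta)\ge\pi/2$.

Therefore
$$
|\Psi(e_\theta)|\le C\varepsilon^2,\qquad|\Psi(e)-\Psi(e_\theta)|\le C\varepsilon^2\min\{\angle(e,e_\theta),\pi/2\}.
$$
Let $y=te$ and $z=t'e_\theta$. Then $d(y,z)\ge|t-t'|$ and $d(y,z)\ge t\sin\min\{\angle(e,e_\theta),\pi/2\}$. Since $\Psi$ is positively homogeneous,
$$
|\Psi(y)-\Psi(z)|\le t\,|\Psi(e)-\Psi(e_\theta)|+|t-t'|\,|\Psi(e_\theta)|\le C\varepsilon^2d(y,z).
$$
The integral in (11) is $1$-Lipschitz in $y$. By (2), for every $z\in m(\mathcal X)$ and every $y\in\mathcal Y\setminus\{z\}$,
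$$
|f_{z,y}|_{\mathcal H}\lesssim1+\varepsilon^2h^{-\beta}\lesssim1,
$$
because $2\bar\beta\ge\beta$. This proves (R1) on the whole space.

**4. Testing.** Reveal all $N$ covariates. The response $\varepsilon^{-1}e_\theta$ has probability $O(\varepsilon^2h^p)\le1/(2N)$, for small $c$. The law $Q_\theta$ is at most twice the uniform law on the auxiliary vertices. Thus Lemma C.2 applies. The possible targets at $0$ are $2\varepsilon$ apart, so the risk is at least $\varepsilon^2/4$. ∎

### C.4 General metric spaces

Let $0<\varepsilon\le1/10$. Let $\mathcal S$ be a star with center $o$ and finitely many legs $\theta\in\Theta$ of length $\varepsilon$. Let $\mathcal V$ be a finite set of symbols. Each symbol $v$ has a radius $R_v\ge1$, slopes $s_v(\theta)\in[-R_v,R_v]$, and a loss
$$
\ell_v(te_\theta)=t^2+2t\,s_v(\theta)\quad\text{on }\mathcal S .
$$
A *slope model* is a family of probability vectors $\pi_u$ on $\mathcal V$ that is infinitely differentiable in $u\in\mathbb T^p$. Its mean slopes are $S_u(\theta)=\sum_v\pi_u(v)s_v(\theta)$.

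**Lemma C.6.** *Suppose that each of finitely many slope models satisfies the following conditions.*

*(a) $\sum_v\pi_u(v)R_v^2\le C_0$ for all $u$, and $|S_\cdot(\theta)|_{\mathcal H}\le C_0$ for all $\theta$.*

*(b) For each $u$, we have $S_u\ge-\varepsilon$, and $S_u$ is negative on at most one leg.*

*(c) For $k$ independent symbols from any average of $\pi_u$ over a set of positive measure, every selection of an empirical minimizer on $\mathcal S$ has expected excess loss at most $C_0/k$ on $\mathcal S$.*

*Then the models can be realized on one compact metric space $\mathcal Y\supset\mathcal S$, with each response consisting of a symbol and an independent uniform tag. They satisfy (M2) with $c_M=1/2$, and (M1), (M3) and (R1) with constants depending only on $C_0$. The target is $-S_u(\theta)e_\theta$ if $S_u(\theta)<0$, and $o$ if no slope is negative. Points outside $\mathcal S$ are at distance at least $9/10$ from $\mathcal S$.*

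*Proof.* **Metric.** Adjoin $J'\ge10$ tagged copies of each symbol to $\mathcal S$, and let $y_*=o$. For distinct tagged points $v,v'$, set
$$
d^2(y,v)=R_v^2+\ell_v(y)\quad(y\in\mathcal S),\qquad d^2(v,v')=R_v^2+R_{v'}^2 .
$$
Since $|s_v|\le R_v$, the function $d(\cdot,v)$ is $1$-Lipschitz on $\mathcal S$, with values in $[R_v-\varepsilon,R_v+\varepsilon]$. This gives the triangle inequalities involving two points of $\mathcal S$. Those involving one point of $\mathcal S$ follow from
$$
\max\{R_v,R_{v'}\}\le d(v,v')\le R_v+R_{v'}-(2-\sqrt2).
$$
The tagged points embed as orthogonal vectors, which gives the remaining triangle inequalities.

**Growth and smoothness.** Condition (M1) follows from (a). For any law $Q$ on the tagged points,
$$
F_Q(v)-F_Q(o)=R_v^2\big(1-2Q(\{v\})\big).\tag{12}
$$
Under a conditional law, this is at least $0.8R_v^2$. On the star, $M(te_\theta,u)-M(o,u)=t^2+2tS_u(\theta)$. Thus the target is as stated. Let $t_0=d(o,m(u))$.

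The excess at radius $t$ is at least $(t-t_0)^2$ on a leg containing the target, and at least $t^2+t_0^2$ on any other leg. At a tagged point it is at least $0.8R_v^2\ge(R_v+\varepsilon)^2/2$. This proves (M2).

Contrasts within $\mathcal S$ have seminorm at most $2C_0$. For a contrast between $z\in\mathcal S$ and a tagged point $v$, (12) bounds the seminorm of the numerator by
$$
\frac{2R_v^2\,|\pi_\cdot(v)|_{\mathcal H}}{J'}+2\varepsilon C_0 .
$$
The denominator is at least $9/10$. Taking $J'$ large proves (R1).

**Sample means.** Let $Q$ be as in (M3). By (12), its Fréchet function is minimized on $\mathcal S$. A sample mean lying in $\mathcal S$ is controlled by (c).

Again by (12), a tagged point $v$ can be a sample mean only if its empirical frequency is at least $1/2$. By Chebyshev's inequality, this has probability at most $16Q(\{v\})/k$. The excess at $v$ is at most $2R_v^2$. Summing over $v$ contributes at most $32C_0/k$. ∎

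**Corollary C.7.** *In the torus model, both $\mathfrak R_x(\mathfrak B)$ and $\mathfrak R_{\rm int}(\mathfrak B)$ are at least a constant multiple of $N^{-4/(4+p)}$.*

*Proof.* The models of Example C.1 have finitely many possible responses, with probabilities that are smooth in $u$. Treat each response $v\ne o$ as a symbol with $R_v=d(o,v)$ and $s_v(\ell)=-\langle e_\ell,v\rangle$. Treat $o$ as a symbol with radius $1$ and zero slopes.

Conditions (a) and (b) follow from (9). The losses equal squared distances in the Hadamard cone, up to constants. The truncated star is closed and convex there, so Lemma B.1 gives (c).

Apply Lemma C.6. The tags carry no information, and tagged points are far from every target. The testing argument of Lemma C.3 therefore applies unchanged. ∎

The last construction keeps the marginal law of the responses fixed.

**Proposition C.8.** *In the torus model with $\beta>2$, for every $N$,*
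$$
\mathfrak R_x(\mathfrak B)\gtrsim\min\{n^{-4/(4+p)},\,n^{-2\beta/(4\beta+p)}\}.
$$

*Proof.* Let $\varepsilon^2$ be a small constant times this minimum. Put
$$
h=\sqrt{64p\,\varepsilon},\qquad H=\varepsilon^{1/\beta},\qquad J=\lceil\exp(\varepsilon^{-2})\rceil .
$$
Since $\beta>2$, a small enough constant ensures $h\le H\le1/10$. Let $w=1-\chi_{h/2}$ and $\tau=(\psi_H-\psi_h)/2$. Then $\tau=0$ for $|u|\le h$ and $w=1$ for $|u|\ge h$, so $|\tau|\le w$.

**1. The models.** Take $\Theta=[J]$. The table defines slope model $\theta$, where $\omega$ ranges over $\{-1,1\}^J$.

| Symbol | Radius | Slope on leg $\theta'$ | Probability at $u$ |
|---|---|---|---|
| $(\mathrm{near},\omega)$ | $1$ | $-4\varepsilon\omega_{\theta'}$ | $2^{-J}(1+\psi_h(u)\omega_\theta)/4$ |
| $(\mathrm{far},\omega)$ | $6/\varepsilon$ | $2(2-\omega_{\theta'})/\varepsilon$ | $2^{-J}\varepsilon^2(w(u)+\tau(u)\omega_\theta)$ |
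| $\mathrm{base}$ | $1$ | $1$ | $a(u)-4\varepsilon w(u)$ |
| $\mathrm{null}$ | $1$ | $0$ | the remainder |

The base probability is nonnegative, because $w=0$ for $|u|\le h/2$ and $a\ge4\varepsilon$ elsewhere. Summing the rows gives
$$
S_u(\theta')=a(u)-\varepsilon\psi_H(u)\,\mathbf 1\{\theta'=\theta\}.
$$
The second moment is at most $37$. By (2), conditions (a) and (b) of Lemma C.6 hold. The target at $0$ is $\varepsilon e_\theta$.

**2. Condition (c).** Fix an average of the $\pi_u$. Let $S$ denote its mean slopes and $\widehat S$ the empirical slopes from $k$ draws.

The near symbols contribute terms bounded by $4\varepsilon$, with mean zero on every leg $\theta'\ne\theta$. By Hoeffding's inequality and a union bound, their largest empirical deviation has second moment $O(\varepsilon^2\log(2J)/k)=O(1/k)$.

On every leg, the contribution of the other symbols lies between $\Xi$ and $3\Xi$, where
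$$
\Xi=(2/\varepsilon)\mathbf 1\{\mathrm{far}\}+\mathbf 1\{\mathrm{base}\},\qquad\mathbb E\Xi^2\le5 .
$$
Let $Z$ be the sum of the largest near deviation, the absolute empirical deviation of $\Xi$, and $|\widehat S(\theta)-S(\theta)|$. Then $\mathbb EZ^2\le C/k$, and
$$
|\widehat S(\theta)-S(\theta)|\le Z,\qquad\widehat S(\theta')\ge S(\theta')/3-Z\quad(\theta'\ne\theta).
$$
The population minimizer is $t_0e_\theta$, where $t_0=(-S(\theta))_+$. Suppose first that the empirical minimizer lies on the closed leg $\theta$. Its radius is then within $Z$ of $t_0$, and its excess is at most $2Z^2$.

Otherwise it is $te_{\theta'}$ with $t>0$ and $\theta'\ne\theta$. In that case $t\le-\widehat S(\theta')\le Z$ and $S(\theta')\le3Z$. Minimality also gives $\widehat S(\theta)\ge\widehat S(\theta')\ge-Z$, so $t_0\le2Z$. The excess is
$$
t^2+2tS(\theta')+t_0^2\le11Z^2 .
$$
This proves (c), so Lemma C.6 applies.

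**3. Information.** Since $\int\psi_h=\int\tau=0$, the marginal law of $Y$ does not depend on $\theta$. The unlabeled responses therefore carry no information.

Let $P_0$ be the law of a pair obtained by deleting the terms containing $\omega_\theta$ from the probabilities in the table. Bounding Kullback–Leibler divergence by chi-square divergence gives
$$
\mathrm{KL}(P_\theta\,\|\,P_0)\le\tfrac14\int\psi_h^2+\varepsilon^2\int\tau^2\lesssim\varepsilon^{p/2}+\varepsilon^{2+p/\beta}.
$$
By Fano's inequality (Tsybakov, 2009), any guess of $\theta$ succeeds with average probability at most
$$
\frac{n\max_\theta\mathrm{KL}(P_\theta\|P_0)+\log2}{\log J}\lesssim n\varepsilon^{2+p/2}+n\varepsilon^{4+p/\beta}+\varepsilon^2 .
$$
Our choice of $\varepsilon$ makes this at most $1/2$. The targets at $0$ are $2\varepsilon$ apart, so the risk is at least $\varepsilon^2/2$. ∎

## D Proofs of the Main-Text Results

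**Proof of Theorem 2.1.** Lemma B.3 and Proposition B.5 give the upper bound. The pointwise part of Lemma C.1 gives the lower bound $c\,\Gamma(n,x)$.

For the other term, take $g^+$ from Lemma A.1. Apply Lemma C.3 with
$$
K=1,\qquad g_1=g^+/40,\qquad\mu_1=(g_1)_+,
$$
and with $R=1/\mu_1$ where $\mu_1>0$ and $R=1$ elsewhere. Its hypotheses hold because $|g_1|\le1/8$ and $N\int\mu_1^2\,dP_X\le1/1600$. After a universal rescaling, this gives the lower bound $c\,\Gamma_+(N,x)$, even with all $N$ covariates observed.

The larger of the two lower bounds is at least half their sum. The comparison of the upper and lower bounds follows from $\Gamma(n/L,x)\le L\,\Gamma(n,x)$ and $1/N\le\Gamma_+(N,x)$. ∎

**Proof of Corollary 2.2.** Use at most $\lceil n^{1+p/4}\rceil$ responses. Then $L\lesssim\log n$, and discarding responses adds at most $1/n$ to $N^{-4/(4+p)}$. Theorem 2.1 and Lemma A.2 give the upper bound, uniformly in $x$. The smoothers at different queries are translates of one another. Thus (1) is jointly measurable, and the bound can be integrated.

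Example C.1 gives the lower bound $N^{-4/(4+p)}$ for both risks. Theorem 2.1 and Lemma A.2 give the pointwise lower bound $n^{-2\beta/(2\beta+p)}$. Lemma C.4 gives its integrated counterpart. ∎

**Proof of Theorem 2.3.** The upper bound follows from Corollary 2.2. The real line belongs to $\mathfrak A_D^{\rm full}$, so the pointwise part of Lemma C.1 and Lemma A.2 give the term in $n$. Proposition C.5 gives the term in $N$. ∎

**Proof of Theorem 3.1.** Lemma B.4 gives the upper bound $n^{-4/(4+p)}$. For the other upper bound, again use at most $\lceil n^{1+p/4}\rceil$ responses. The candidates of Section 3 then allow $L\asymp k\log n$. Proposition B.5 and Lemmas A.2 and B.4 bound the risk of (1) by a constant multiple of
$$
\frac1k+N^{-\frac4{4+p}}+\Big(\frac{k\log n}n\Big)^{\frac{2\beta}{2\beta+p}}+\frac{k\log n}n .
$$
Choose $k=\lceil(n/\log n)^{2\beta/(4\beta+p)}\rceil$, and use whichever estimator has the smaller bound. Both bounds are uniform in $x$, so they also hold for the integrated risk.

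Corollary C.7 and Proposition C.8 give
$$
\mathfrak R_x(\mathfrak B)\gtrsim N^{-\frac4{4+p}}+\min\Big\{n^{-\frac4{4+p}},\,n^{-\frac{2\beta}{4\beta+p}}\Big\},
$$
which is at least the stated pointwise lower bound. Corollary C.7 also gives the integrated lower bound. ∎
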